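# The largest δ-neighborhood in which the Mizuno–Todd–Ye iterates converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mizuno–Todd–Ye method is considered for monotone horizontal linear complementarity problems of dimension $n\ge3$ that have a strictly feasible point. In Potra's version, the predictor advances until the δ-proximity to the central path equals $\bar\alpha$, and the corrector is one full Newton step. Every radius $\bar\alpha<(\sqrt{17}-1)^{1/2}\approx1.767$ is admissible for polynomial complexity. It is shown that, within this range, convergence of the iterates is guaranteed if and only if $\bar\alpha\le\sqrt{n/(n-1)}$. Up to this radius every infinite iteration sequence converges to the analytic center of the solution set, with or without strict complementarity. Beyond it the iterates can oscillate forever on a linear program with a single equality constraint. For linear programs and radii up to the threshold, the exact worst-case convergence factor of the iterates is also determined.

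*Keywords:* Linear complementarity; Interior-point algorithm; Predictor–corrector; Analytic center

## 1. Introduction

The predictor–corrector method of Mizuno, Todd and Ye [9] (MTY) alternates two Newton steps. The predictor follows the affine-scaling direction to the boundary of a neighborhood of the central path, and the corrector returns to a smaller neighborhood. The method has $O(\sqrt nL)$-iteration complexity. Its duality gap converges quadratically to zero for linear programming (LP) [14], and for monotone linear complementarity problems (LCP) with a strictly complementary solution [13].

When the solution is not unique, convergence of the gap does not imply convergence of the iterates. Gonzaga and Tapia [3] proved that for LP the MTY iterates do converge, and that their limit is the analytic center of the solution set. Bonnans and Gonzaga [1] extended this to monotone LCP with a strictly complementary solution. These results on MTY concern the usual small $l_2$-neighborhoods. They rest on the observation, also our starting point, that near the solution set the corrector acts as a perturbed Newton step for the analytic center.

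Potra [11] analyzed MTY in the neighborhoods $\mathscr D(\bar\alpha)$ defined by the proximity measure δ of [6]. He showed that one corrector is enough to retain the complexity bound and the quadratic convergence of the gap for every $\bar\alpha<(\sqrt{17}-1)^{1/2}$. Theorem 5.2 of [11] also asserts, by reference to [1], that under strict complementarity the iterates converge to the analytic center throughout this range. However, the perturbation of the Newton step grows with the neighborhood and does not vanish in the limit. How large can the neighborhood be before the iterates stop converging?

We will show that for problems of dimension $n\ge3$ with a strictly feasible point, the answer is
$$\bar\alpha_n=\sqrt{\frac n{n-1}} .$$
If $\bar\alpha\le\bar\alpha_n$, then for every monotone problem the method either stops at a solution or converges to the analytic center (Theorem 4.2). Strict complementarity is not needed. For every larger admissible $\bar\alpha$, the iterates fail to converge on the problem of minimizing $x_3+\dots+x_n$ over the unit simplex, from starting points arbitrarily close to the central path (Theorem 6.2). Thus the largest radius that is safe in all dimensions is $1$, and the assertion on the iterates in [11] holds precisely for $\bar\alpha\le\bar\alpha_n$. The results of [11] on complexity and on the gap are not affected.

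We will also determine how fast the iterates converge. For LP and $\bar\alpha\le\bar\alpha_n$, the worst-case asymptotic convergence factor is exactly
$$\rho_n=\frac{\bar\alpha^2+\bar\alpha\sqrt{\bar\alpha^2+8-16/n}}4 \tag{1.1}$$
(Theorems 5.1 and 6.2). For the radius $\bar\alpha=5/6$ used in [11], this factor increases from $5/9$ at $n=3$ to about $0.788$ for large $n$. At $\bar\alpha=\bar\alpha_n$ it equals $1$, so the iterates can converge sublinearly while the gap converges quadratically.

The main tool is an inequality (Proposition 3.2) showing that, up to the radius $\bar\alpha_n$, the limiting corrector step increases the logarithmic potential of the solution set. The threshold resembles the step fraction $2/3$ of the primal affine-scaling method. Up to that fraction the dual estimates converge to an analytic center [12], and beyond it they may fail to converge [4]. Chaotic behavior of a primal–dual affine-scaling method is studied in [2]. Neither of those methods takes centering steps.

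*Conventions:* Products, quotients, square roots and inequalities involving vectors are understood componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. For a positive vector, $x=\Theta(t)$ means that $x/t$ and $t/x$ are bounded. The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem, the radii and the starting point, but not on the iteration.

## 2. The predictor–corrector method in δ-neighborhoods

Let $n\ge3$, $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal LCP (HLCP) asks for $z=(x,s)$ with
$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0 .$$
We assume that it is *monotone*, meaning that $Qu+Rv=0$ implies $u^Tv\ge0$. It is *skew-symmetric* if $Qu+Rv=0$ implies $u^Tv=0$, as is the case for LP. We also assume that
$$\mathscr F^0=\{(x,s)>0:\ Qx+Rs=b\}$$
is nonempty. The solution set $\mathscr F^*$ is then nonempty, convex and compact (see [1,7]). A solution is *strictly complementary* if $x+s>0$.

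For $z\in\mathscr F^0$ and $\tau>0$ put
$$p=\frac{xs}\tau,\qquad \delta^2(z,\tau)=\Big\|\sqrt p-\frac1{\sqrt p}\Big\|^2=\sum_{i=1}^n\frac{(1-p_i)^2}{p_i},$$
and let $\mathscr D(\alpha)$ be the set of such pairs $(z,\tau)$ with $\delta(z,\tau)\le\alpha$. Two radii $\alpha,\bar\alpha$ are *admissible* if
$$0<\alpha<\bar\alpha<2,\qquad \frac{2\bar\alpha^4}{16-\bar\alpha^4}\le\alpha^2 . \tag{2.1}$$
This is equivalent to condition (2.13) of [11]. A suitable $\alpha$ exists exactly when $0<\bar\alpha^2<\sqrt{17}-1$.

Both steps of the method use the linear system
$$su+xv=\gamma\tau e-xs,\qquad Qu+Rv=0. \tag{2.2}$$
The predictor takes $\gamma=0$ and the corrector takes $\gamma=1$.

**Algorithm 1** ([11, Algorithm 1]).

Given admissible $\alpha,\bar\alpha$ and $(z^0,\tau_0)\in\mathscr D(\alpha)$ with $\tau_0=(x^0)^Ts^0/n$, repeat for $k=0,1,\dots$:

*(predictor step)*

- Solve (2.2) at $(z^k,\tau_k)$ with $\gamma=0$ for $w=(u,v)$.
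- If $uv=0$, stop with the solution $z^k+w$.
- Find the largest $\theta_k$ such that $(z^k+\theta w,(1-\theta)\tau_k)\in\mathscr D(\bar\alpha)$ for all $\theta\in[0,\theta_k]$.
- Set $\bar z^k=z^k+\theta_kw$ and $\tau_{k+1}=(1-\theta_k)\tau_k$.

*(corrector step)*

- Solve (2.2) at $(\bar z^k,\tau_{k+1})$ with $\gamma=1$ for $\bar w=(\bar u,\bar v)$.
- Set $z^{k+1}=\bar z^k+\bar w$.

Along the predictor and after the corrector, the vector $p$ takes the values
$$p(\theta)=p+\frac{\theta^2}{1-\theta}\,\frac{uv}{\tau_k},\qquad p^+=e+\frac{\bar u\bar v}{\tau_{k+1}} . \tag{2.3}$$
The first formula shows that $\theta_k<1$ when $uv\neq0$. By monotonicity, the two formulas also give
$$e^Tp\ge n \tag{2.4}$$
at all points visited by the algorithm, with equality in the skew-symmetric case.

We will use the following result. It consists of Theorem 4.5 of [11] and the assertion on the gap in Theorem 5.2 of [11], whose proof does not use convergence of the iterates.

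**Theorem 2.1** (Potra). *Algorithm 1 is well defined, with $(z^k,\tau_k)\in\mathscr D(\alpha)$ and $(\bar z^k,\tau_{k+1})\in\mathscr D(\bar\alpha)$. There is a constant $\chi>0$ such that $\tau_{k+1}\le(1-\chi/\sqrt n)\tau_k$. If a strictly complementary solution exists, then $\tau_{k+1}=O(\tau_k^2)$.*

## 3. Some auxiliary inequalities

To take advantage of (2.4), we embed the proximity measure in a family. For $r>0$ let
$$\psi_r(t)=\frac{(1-rt)^2}t,\qquad t>0 .$$
This function is strictly convex, decreases on $(0,1/r]$ and increases on $[1/r,\infty)$. We have $\delta^2=\sum_i\psi_1(p_i)$ and
$$\sum_{i=1}^n\psi_r(p_i)=\sum_{i=1}^n\psi_1(p_i)+n(1-r)^2-(1-r^2)(e^Tp-n). \tag{3.1}$$

We first prove an inequality for two coordinates, and then reduce the general case to it.

**Lemma 3.1.** *Let $0<r\le1$, and let $p_1,p_2,A,B>0$ satisfy $rp_2\le1$ and*
$$\psi_r(p_1)+\psi_r(p_2)\le(2-r)^2, \tag{3.2}$$
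$$p_1A^2+p_2B^2=(1-rp_1)A-(1-rp_2)B. \tag{3.3}$$
*Then $B<1$ and $\log(1+A)+\log(1-B)>r(p_1A-p_2B)$.*

**Proof.** Put
$$a=p_1A,\qquad \Delta=p_1A-p_2B,\qquad S=p_1+p_2,\qquad \varepsilon=S-1 .$$
Since $(2-r)^2=2\psi_r(1/2)$, strict convexity and (3.2) give $\varepsilon\ge0$, with equality only if $p_1=p_2=1/2$. From (3.3) we get $p_1A^2<(1-rp_1)A$, so that $\Delta<a<1$.

We claim that $\Delta+\varepsilon\ge0$. Multiplied by $p_1p_2$, equation (3.3) reads $g(p_2B)=0$, where
$$g(t)=p_2(a^2-a)+p_1(t^2+t)-rp_1p_2(t-a).$$
The function $g$ is strictly increasing on $[0,\infty)$ because $rp_2\le1$. It therefore suffices to show that $g(a+\varepsilon)\ge0$. Expanding and completing the square in $a$, we find
$$\begin{aligned}
4g(a+\varepsilon)&=4Sa^2-4S(1-2p_1)a+4\varepsilon p_1(S-rp_2)\\
&\ge S\big[4\varepsilon p_1-(1-2p_1)^2\big]-4\varepsilon rp_1p_2\\
&=S(4p_1p_2-1)-4\varepsilon rp_1p_2 .
\end{aligned}$$
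Inequality (3.2) is equivalent to $S/(p_1p_2)+r^2\varepsilon\le4$, that is, to $4p_1p_2-1\ge\varepsilon(1+r^2p_1p_2)$. Hence
$$4g(a+\varepsilon)\ge\varepsilon\big[S(1+r^2p_1p_2)-4rp_1p_2\big]\ge0,$$
because $S\ge2\sqrt{p_1p_2}$ and $1+r^2p_1p_2\ge2r\sqrt{p_1p_2}$. This proves the claim.

The left side of (3.3) equals $(A-B)\Delta+SAB$, and the right side equals $A-B-r\Delta$. Therefore
$$(1-\Delta)(A-B)=r\Delta+SAB, \tag{3.4}$$
and consequently
$$(1-\Delta)(1+A)(1-B)=1-(1-r)\Delta+AB(\Delta+\varepsilon).$$
The right side is positive, so $B<1$. Moreover,
$$\log\big((1+A)(1-B)\big)\ge\log\frac{1-(1-r)\Delta}{1-\Delta}=\int_{(1-r)\Delta}^{\Delta}\frac{dt}{1-t}\ge r\Delta .$$
The last inequality holds for either sign of $\Delta$ and is strict unless $\Delta=0$. Equality throughout would thus require $\Delta=\varepsilon=0$. Then $p_1=p_2$ and $A=B$, which contradicts (3.4). □

**Proposition 3.2.** *Let $0<r\le1$, and let $p>0$ and $h\ne0$ be vectors with*
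$$\sum_i\psi_r(p_i)\le(2-r)^2$$
*and*
$$\sum_ip_ih_i=0,\qquad \sum_ip_ih_i^2=\sum_ih_i . \tag{3.5}$$
*Then $h>-e$ and $\sum_i\log(1+h_i)>0$.*

**Proof.** We may discard the indices with $h_i=0$. Put $q_i=p_ih_i^2>0$ and $m_i=(1-rp_i)h_i$. Then
$$h_i^2=rq_i+h_im_i,\qquad \frac{m_i^2}{q_i}=\psi_r(p_i),\qquad \sum_im_i=\sum_iq_i=\sum_ih_i . \tag{3.6}$$
For $t>-1$ write
$$\ell(t)=t-\log(1+t)=t^2\phi(t),\qquad \phi(t)=\int_0^1\frac{\zeta\,d\zeta}{1+\zeta t}.$$
We must show that $h>-e$ and $\sum_i(q_i-\ell(h_i))>0$.

The integral shows that $\phi$ is decreasing and that $\phi(t)(r+t)<1$. It also gives
$$\frac d{dt}\big[\phi(t)(rq+tm)\big]=\int_0^1\frac{\zeta(m-\zeta rq)}{(1+\zeta t)^2}\,d\zeta .$$
Thus, for $q>0$,
$$\phi(t)(rq+tm)\ \text{ is increasing in $t$ if $m\ge q$, and decreasing if $m\le0$.} \tag{3.7}$$

Let $\mathscr I_+=\{i:m_i\ge q_i\}$ and $\mathscr I_-=\{i:m_i<q_i\}$. By (3.6), $\mathscr I_+$ is nonempty. If $i\in\mathscr I_+$ and $h_i<0$, then (3.6) gives $|h_i|<rq_i/m_i\le1$. Hence $h_i>-1$ on $\mathscr I_+$.

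If $\mathscr I_-$ is empty, then $m_i=q_i$ for all $i$. In that case $\ell(h_i)=\phi(h_i)(r+h_i)q_i<q_i$, and we are done.

Otherwise we merge each of the two index sets into a single coordinate. For $i\in\mathscr I_-$ let
$$c_i=\max\{m_i,0\},\qquad q_i'=q_i-c_i>0,\qquad m_i'=m_i-c_i\le0 .$$
Let $q_+,m_+$ be the sums of $q_i,m_i$ over $\mathscr I_+$, and let $q_-,m_-$ be the sums of $q_i',m_i'$ over $\mathscr I_-$. Define $A,B>0$ and $\hat p_1,\hat p_2$ by
$$A^2=rq_++Am_+,\qquad B^2=rq_--Bm_-,\qquad \hat p_1=\frac{q_+}{A^2},\qquad \hat p_2=\frac{q_-}{B^2}.$$
Then $(1-r\hat p_1)A=m_+$ and $(1-r\hat p_2)B=-m_-\ge0$. The relation $q_++q_-=m_++m_-$ is (3.3) for these numbers. The Cauchy–Schwarz inequality gives
$$\psi_r(\hat p_1)+\psi_r(\hat p_2)=\frac{m_+^2}{q_+}+\frac{m_-^2}{q_-}\le\sum_{\mathscr I_+}\frac{m_i^2}{q_i}+\sum_{\mathscr I_-}\frac{(m_i')^2}{q_i'}\le\sum_i\psi_r(p_i).$$
So Lemma 3.1 applies. Since $r(\hat p_1A-\hat p_2B)=A-B-q_+-q_-$, it yields $B<1$ and
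$$q_+-\ell(A)+q_--\ell(-B)>0. \tag{3.8}$$

It remains to compare the merged coordinates with the original ones. The positive root of $t^2=rq+tm$ increases with $q$ and $m$, so $h_i\le A$ on $\mathscr I_+$. By (3.6) and (3.7),
$$\sum_{\mathscr I_+}\ell(h_i)\le\sum_{\mathscr I_+}\phi(A)(rq_i+Am_i)=\ell(A). \tag{3.9}$$
For $i\in\mathscr I_-$ let $-B_i$ be the negative root of $t^2=rq_i'+tm_i'$. In the same way we get $B_i\le B<1$ and
$$\sum_{\mathscr I_-}\ell(-B_i)\le\sum_{\mathscr I_-}\phi(-B)(rq_i'-Bm_i')=\ell(-B). \tag{3.10}$$
Finally we check that
$$h_i>-1\quad\text{and}\quad\ell(h_i)\le\ell(-B_i)+c_i,\qquad i\in\mathscr I_- . \tag{3.11}$$
If $m_i\le0$, then $h_i$ solves the same quadratic equation as $-B_i$. Hence $h_i\ge-B_i$, and (3.11) follows from (3.7).

If $m_i>0$, then $h_i^2=B_i^2+(r+h_i)m_i$. When $h_i\ge-B_i$, this gives
$$\ell(h_i)=\phi(h_i)B_i^2+\phi(h_i)(r+h_i)m_i\le\ell(-B_i)+m_i .$$
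When $h_i<-B_i$, it forces $r+h_i>0$. Then $h_i>-1$ and
$$\ell(h_i)-\ell(-B_i)=\int_{B_i}^{|h_i|}\frac{t\,dt}{1-t}\le\frac{(r+h_i)m_i}{2(1+h_i)}\le m_i .$$
This proves (3.11). By (3.9)–(3.11), the sum $\sum_i(q_i-\ell(h_i))$ is at least the left side of (3.8). □

**Corollary 3.3.** *Let $p\in\mathbb R^n$ be positive, with $e^Tp\ge n$ and $\sum_i\psi_1(p_i)\le n/(n-1)$. If $h\neq0$ satisfies (3.5), then $h>-e$ and $\sum_i\log(1+h_i)>0$.*

**Proof.** Take $r=(n-2)/(n-1)$. By (3.1),
$$\sum_i\psi_r(p_i)\le\frac n{n-1}+\frac n{(n-1)^2}=(2-r)^2,$$
so Proposition 3.2 applies. □

The next two results are needed only for the rate of convergence.

**Lemma 3.4.** *Let $r>0$, $p>0$ and $h\ne0$ satisfy $\sum_i(1-rp_i)h_i=0$, and put $\lambda=\sum_ip_ih_i^2/\|h\|^2$. Then $2\psi_r(\lambda)\le\sum_i\psi_r(p_i)$.*

**Proof.** Suppose the inequality fails, so that $\lambda\neq1/r$. Since $\lambda$ is a weighted mean of the $p_i$, we may number them so that $\lambda$ lies in the closed interval between $p_1$ and $1/r$. Then $\psi_r(p_1)\ge\psi_r(\lambda)$, and hence
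$$\beta:=\sum_{i\ge2}\psi_r(p_i)<\psi_r(\lambda).$$
Choose $t\ne\lambda$ between $\lambda$ and $1/r$ with $\psi_r(t)=\beta$. By convexity $\psi_r((p_1+t)/2)<\psi_r(\lambda)$, which implies $|p_1-\lambda|<|t-\lambda|$.

For $i\ge2$ we have $\psi_r(p_i)\le\psi_r(t)$, so $t$ lies between $\lambda$ and $p_i$. It follows that $p_i/|p_i-\lambda|\le t/|t-\lambda|$. Also, by the definition of $\lambda$,
$$\sum_{i\ge2}|p_i-\lambda|h_i^2=|p_1-\lambda|h_1^2,$$
and in particular $h_1\ne0$. The hypothesis and the Cauchy–Schwarz inequality now give
$$(1-rp_1)^2h_1^2\le|p_1-\lambda|h_1^2\sum_{i\ge2}\frac{p_i\psi_r(p_i)}{|p_i-\lambda|}\le\frac{|p_1-\lambda|}{|t-\lambda|}\,t\beta h_1^2\le(1-rt)^2h_1^2 .$$
This is impossible, because $t$ is strictly closer to $1/r$ than $p_1$ is. □

The number $\rho_n$ in (1.1) is the positive root of
$$2\rho^2=\bar\alpha^2(\rho+1-2/n). \tag{3.12}$$
We also record the identity
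$$\frac2\lambda+\frac{(n-2)^2}{n-2\lambda}-n=\frac{2\kappa^2}{\kappa+1-2/n},\qquad \kappa=\frac1\lambda-1,\quad 0<\lambda<\frac n2 . \tag{3.13}$$

**Corollary 3.5.** *Let $p\in\mathbb R^n$ be positive, with $e^Tp\ge n$ and $\sum_i\psi_1(p_i)\le\bar\alpha^2$. Let $h\neq0$ satisfy $e^Th=p^Th=0$, and define $\lambda$ as in Lemma 3.4. Then $|1-1/\lambda|\le\max\{\rho_n,1/n\}$. If $e^Tp=n$, then $|1-1/\lambda|\le\rho_n$.*

**Proof.** Put $\kappa=1/\lambda-1$. Lemma 3.4 applies for every $r>0$. Together with (3.1), it gives
$$(2\lambda-n)r^2+2(n-2)r+\frac2\lambda-n\le\bar\alpha^2 \tag{3.14}$$
for $0<r\le1$, and for all $r>0$ if $e^Tp=n$.

Suppose that $\lambda\le1$ or $e^Tp=n$. Then $2\lambda<n$; in the second case this follows by letting $r\to\infty$. In either case the value $r=(n-2)/(n-2\lambda)$ is allowed in (3.14). By (3.13) it gives $2\kappa^2\le\bar\alpha^2(\kappa+1-2/n)$, and hence $|\kappa|\le\rho_n$.

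If $\lambda>1$, then $r=1$ gives $2\kappa^2\le\bar\alpha^2(1-|\kappa|)$. When $|\kappa|\ge1/n$, the right side is at most $\bar\alpha^2(|\kappa|+1-2/n)$, so again $|\kappa|\le\rho_n$. □

## 4. Convergence to the analytic center

By monotonicity, any two solutions $(x,s)$ and $(x',s')$ satisfy $xs'=x's=0$. Exchanging $x_i$ with $s_i$, together with the corresponding columns of $Q$ and $R$, affects neither monotonicity nor the algorithm. As in [1], we may therefore assume that $s=0$ at every solution, so that
$$\mathscr F^*=\{(x,0):\ Qx=b,\ x\ge0\}.$$
Let $\mathscr B$ be the set of indices $i$ for which $x_i>0$ at some solution, and let $\mathscr J$ be its complement. A strictly complementary solution exists exactly when $\mathscr J$ is empty. Put
$$\mathscr L=\{d\in\mathbb R^n:\ Qd=0,\ d_{\mathscr J}=0\},\qquad f(x)=\sum_{i\in\mathscr B}\log x_i .$$
The *analytic center* $z^*=(x^*,0)$ is the maximizer of $f$ on $\mathscr F^*$. It is the only solution with $x_{\mathscr B}>0$ and
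$$\sum_{i\in\mathscr B}\frac{d'_i}{x_i}=0\qquad\text{for all }d'\in\mathscr L. \tag{4.1}$$

For $x_{\mathscr B}>0$ and $p>0$, let $d(x,p)$ be the unique $d\in\mathscr L$ such that
$$\sum_{i\in\mathscr B}\frac{p_id_id_i'}{x_i^2}=\sum_{i\in\mathscr B}\frac{d_i'}{x_i}\qquad\text{for all }d'\in\mathscr L. \tag{4.2}$$
It depends continuously on $(x,p)$. For $p=e$ it is the Newton step for maximizing $f$ along $\mathscr L$.

Estimates of the following kind are familiar from [1,3,8,10]. We prove them in the form we need.

**Lemma 4.1.** *The following hold uniformly for $(z,\tau)\in\mathscr D(\bar\alpha)$ with $\tau\le\tau_0$:*

(i) *$s\perp\mathscr L$, and $v\perp\mathscr L$ whenever $Qu+Rv=0$;*

(ii) *$x_{\mathscr B}=\Theta(1)$, $s_{\mathscr B}=\Theta(\tau)$, and $x_{\mathscr J},s_{\mathscr J}=\Theta(\sqrt\tau)$;*

(iii) *for $\gamma\in\{0,1\}$, the solution of (2.2) satisfies $u=\gamma\,d(x,p)+O(\sqrt\tau)$.*

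**Proof.** (i) If $d\in\mathscr L$, monotonicity gives $(u+td)^Tv\ge0$ for all real $t$. Hence $d^Tv=0$. Taking $(u,v)=z-z^*$ gives $d^Ts=0$.

(ii) The bound on δ gives $p=\Theta(1)$. From $(x-x^0)^T(s-s^0)\ge0$ we see that $z$ is bounded. From $(x-x^*)^Ts\ge0$ we get $(x^*)^Ts\le x^Ts=O(\tau)$, so $s_{\mathscr B}=O(\tau)$. Together with $xs=\Theta(\tau)$, these facts prove the assertions on $\mathscr B$.

The quadratic form $u^Tv$ is positive semidefinite on the subspace $V=\{(u,v):Qu+Rv=0\}$. Its zeros in $V$ form a subspace $V_0$, and on $V$ the distance to $V_0$ is $O(\sqrt{u^Tv})$. At $z-z^*$ the form is at most $x^Ts$, so this distance is $O(\sqrt\tau)$. Now
$$\mathscr F^*=\{z\ge0:\ z-z^*\in V_0,\ (x^*)^Ts=0\}.$$
By Hoffman's bound [5], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence $\operatorname{dist}(z,\mathscr F^*)=O(\sqrt\tau)$, and so $x_{\mathscr J},s_{\mathscr J}=O(\sqrt\tau)$. The lower bounds follow from $xs=\Theta(\tau)$.

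(iii) Divide the first equation of (2.2) by $\sqrt{xs}$ and take squared norms. Since $u^Tv\ge0$,
$$\big\|\sqrt{s/x}\,u\big\|^2+\big\|\sqrt{x/s}\,v\big\|^2=O(\tau).$$
By (ii), $v$ and $u_{\mathscr J}$ are $O(\sqrt\tau)$, and so is $Qu=-Rv$. Therefore $u=\tilde u+O(\sqrt\tau)$ for some $\tilde u\in\mathscr L$.

Given $d'\in\mathscr L$, multiply the $i$th component of the first equation of (2.2) by $d_i'/(\tau x_i)$ and sum over $\mathscr B$. By (i) we obtain
$$\sum_{i\in\mathscr B}\frac{p_iu_id_i'}{x_i^2}=\gamma\sum_{i\in\mathscr B}\frac{d_i'}{x_i}.$$
The weights $p_i/x_i^2$ are $\Theta(1)$ on $\mathscr B$. Comparison with (4.2) thus gives $\tilde u=\gamma\,d(x,p)+O(\sqrt\tau)$. □

We can now prove the main result.

**Theorem 4.2.** *If $\bar\alpha\le\sqrt{n/(n-1)}$ and Algorithm 1 does not stop, then $\{z^k\}$ and $\{\bar z^k\}$ converge to the analytic center of $\mathscr F^*$.*

**Proof.** Put
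$$\bar p^k=\frac{\bar x^k\bar s^k}{\tau_{k+1}},\qquad d^k=d(\bar x^k,\bar p^k),\qquad h^k=\frac{d^k}{\bar x^k}.$$
Lemma 4.1(iii) gives
$$\bar x^k=x^k+O(\sqrt{\tau_k}),\qquad x^{k+1}=\bar x^k+d^k+O(\sqrt{\tau_k}). \tag{4.3}$$

The pair $(\bar p^k,h^k)$ satisfies (3.5) exactly. The first equation follows from $\bar s^k\perp d^k$, and the second is (4.2) with $d'=d^k$. By (2.4) and Corollary 3.3,
$$T_k:=\sum_i\log(1+h_i^k)\ge0 .$$
The components in $\mathscr B$ of $x^k$ and $\bar x^k$ are $\Theta(1)$, and $h^k_{\mathscr J}=0$. So (4.3) implies, for large $k$,
$$f(x^{k+1})=f(x^k)+T_k+O(\sqrt{\tau_k}).$$
The sequence $\{f(x^k)\}$ is bounded, and $\sum_k\sqrt{\tau_k}<\infty$ by Theorem 2.1. Hence $\sum_kT_k<\infty$, and $T_k\to0$.

Let $(\hat x,\hat p)$ be an accumulation point of the bounded sequence $\{(\bar x^k,\bar p^k)\}$. Then $(\hat x,0)\in\mathscr F^*$, $\hat x_{\mathscr B}>0$ and $\hat p>0$. Along the corresponding subsequence, $h^k$ tends to a vector $\hat h$ with $\hat x\hat h=d(\hat x,\hat p)$. Both (3.5) and the conditions on $p$ in Corollary 3.3 pass to the limit.

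If $\hat h$ were nonzero, Corollary 3.3 would give $T_k$ a positive limit along this subsequence. Therefore $d(\hat x,\hat p)=0$. Then (4.2) reduces to (4.1), so $\hat x=x^*$. We conclude that $\bar x^k\to x^*$, and $x^k\to x^*$ by (4.3). Finally, $s^k$ and $\bar s^k$ tend to zero by Lemma 4.1(ii). □

The proof does not use the maximality of $\theta_k$. It applies to any steplength rule that keeps the predicted and corrected points in $\mathscr D(\bar\alpha_n)$ and gives $\sum_k\sqrt{\tau_k}<\infty$. This includes the original MTY, since $\|p-e\|\le1/2$ implies $\delta\le1/\sqrt2$.

## 5. Rate of convergence

Under strict complementarity the error terms in (4.3) decay faster than any geometric sequence. The rate is then governed by the linearization of $d(x,p)$ at $x^*$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.2, suppose also that the HLCP has a strictly complementary solution. Then*
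$$\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}\le\rho:=\begin{cases}\rho_n&\text{if the HLCP is skew-symmetric,}\\ \max\{\rho_n,1/n\}&\text{otherwise.}\end{cases}$$

**Proof.** The algorithm is invariant under the scaling $(x,s)\mapsto(x/x^*,x^*s)$, which does not change the limit superior. So we may assume that $x^*=e$. Then $e\perp\mathscr L$ by (4.1).

Let $\Pi$ be the orthogonal projector onto $\mathscr L$, and put $\xi^k=\Pi(x^k-e)$. Since $Q(x^k-e)=-Rs^k=O(\tau_k)$, we have
$$z^k-z^*=(\xi^k,0)+O(\tau_k).$$
Let $H_k$ be the restriction of $\Pi\operatorname{diag}\big(\bar p^k/(\bar x^k)^2\big)$ to $\mathscr L$. This operator is symmetric and uniformly positive definite. Equation (4.2) reads
$$H_kd^k=\Pi(1/\bar x^k)=-\xi^k+O\big(\|\xi^k\|^2+\sqrt{\tau_k}\big),$$
so by (4.3)
$$\xi^{k+1}=(I-H_k^{-1})\xi^k+O\big(\|\xi^k\|^2+\sqrt{\tau_k}\big). \tag{5.1}$$

Let $\hat p$ be an accumulation point of $\{\bar p^k\}$. Since $\bar p^k/\bar x^k\perp\mathscr L$ and $\bar x^k\to e$, we have $\hat p\perp\mathscr L$. An eigenvector $h\in\mathscr L$ of the corresponding limit of $H_k$ therefore satisfies $e^Th=\hat p^Th=0$, and its eigenvalue is $\sum_i\hat p_ih_i^2/\|h\|^2$. By (2.4) and Corollary 3.5,
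$$\limsup_{k\to\infty}\|I-H_k^{-1}\|\le\rho .$$

Theorem 4.2 gives $\xi^k\to0$. Thus, for every $\epsilon>0$ and all large $k$, (5.1) yields
$$\|\xi^{k+1}\|\le(\rho+\epsilon)\|\xi^k\|+O(\sqrt{\tau_k}).$$
Since $\tau_k^{1/k}\to0$ by Theorem 2.1, it follows that $\|z^k-z^*\|=O((\rho+\epsilon)^k)$. □

## 6. Sharpness of the bounds

In this section we show that the radius in Theorem 4.2 and the factor $\rho_n$ in Theorem 5.1 cannot be improved. Consider the linear program
$$\min\{x_3+\dots+x_n:\ e^Tx=1,\ x\ge0\}. \tag{6.1}$$
We keep its natural variables and make no exchanges. The dual slack is $s=c+\sigma e$, where $c=(0,0,1,\dots,1)^T$ and $\sigma\ge0$. The corresponding HLCP has the equations $e^Tx=1$ and $s_i-s_1=c_i$ for $i\ge2$. Its directions satisfy $e^Tu=0$ and $v=\nu e$ for some scalar $\nu$, so it is skew-symmetric.

The solutions are $x=(t,1-t,0,\dots,0)^T$, $s=c$, with $0\le t\le1$. The analytic center $z^*$ has $t=1/2$ and is strictly complementary.

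For a strictly feasible point put
$$X=x_1+x_2,\qquad y=\frac{x_1-x_2}X,\qquad \pi=\frac{p_1+p_2}2=\frac{\sigma X}{2\tau}.$$
We start Algorithm 1 at a point for which
$$x_3^0=\dots=x_n^0,\qquad 0<|y_0|\le\bar\alpha^2/4. \tag{6.2}$$
Such points exist arbitrarily close to any point of the central path: move a small amount from $x_2$ to $x_1$. For $n=3$ they include an open subset of $\mathscr F^0$.

By symmetry, the equalities $x_3=\dots=x_n$ persist. Since $e^Tp=n$, every point visited by the algorithm satisfies
$$p_{1,2}=\pi(1\pm y),\qquad p_j=\frac{n-2\pi}{n-2}\quad(j\ge3).$$
Consequently
$$\delta^2=G(\pi,y):=\frac2{\pi(1-y^2)}+\frac{(n-2)^2}{n-2\pi}-n .$$
The function $G(\cdot,y)$ is strictly convex on $(0,n/2)$ and tends to infinity at both ends. For $|y|\le\bar\alpha^2/4$, condition (2.1) gives
$$G(1,y)=\frac{2y^2}{1-y^2}\le\frac{2\bar\alpha^4}{16-\bar\alpha^4}<\bar\alpha^2 .$$
Hence $\{\pi:G(\pi,y)\le\bar\alpha^2\}$ is an interval whose left endpoint $P(y)$ lies in $(0,1)$. The function $P$ is continuous, even, and increasing in $|y|$.

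**Lemma 6.1.** *On problem (6.1), with a starting point satisfying (6.2), Algorithm 1 does not stop. For all $k$ we have $0<|y_k|\le\bar\alpha^2/4$, and $y$ has the same value at $\bar z^k$ as at $z^k$. Moreover,*
$$y_{k+1}=-\kappa_ky_k,\qquad \kappa_k>0,\qquad \kappa_k=\frac1{P(y_k)}-1+O(\tau_k).$$

**Proof.** We use induction. Assume that $y=y_k$ satisfies $0<|y|\le\bar\alpha^2/4$, and write $P=P(y)$. Bars refer to the predicted point, and the superscript $+$ to the corrected point.

The predictor direction is $v=\nu e$, $u_i=-x_i(1+\nu/s_i)$. The condition $e^Tu=0$ gives
$$\nu=-\Big(\sum_i\frac{x_i}{s_i}\Big)^{-1}<-\sigma .$$
Hence $u_1/x_1=u_2/x_2>0$, and $u_iv_i<0$ for $i=1,2$. In particular, the algorithm does not stop. Along the predictor, $y$ is constant and $\pi$ is strictly decreasing by (2.3). The step therefore ends at $\bar\pi=P<1$.

With $\bar\tau=\tau_{k+1}$, the corrector direction is
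$$\bar v=\bar\nu e,\qquad \bar u_i=\frac{\bar\tau(1-\bar p_i)-\bar\nu\bar x_i}{\bar s_i}.$$
The condition $e^T\bar u=0$ gives
$$\bar\nu\sum_i\frac{\bar x_i}{\bar s_i}=2\bar\tau(1-P)\Big(\frac1{\bar\sigma}-\frac1{1+\bar\sigma}\Big)>0 .$$
For $j\ge3$ we have $\bar p_j>1$, so $\bar u_j<0$. Thus $X^+>\bar X$.

For $i=1,2$ we have $x_i^+=(\bar\tau-\bar\nu\bar x_i)/\bar\sigma$. The sum and the difference of these two equations are
$$X^+=\frac{\bar X}P-\frac{\bar\nu}{\bar\sigma}\bar X,\qquad X^+y^+=-\frac{\bar\nu}{\bar\sigma}\bar Xy .$$
Therefore $y^+=-\kappa y$, where
$$0<\kappa=\frac{\bar\nu\bar X}{\bar\sigma X^+}=\frac{\bar X}{PX^+}-1<\frac1P-1 .$$
Since $0<1-X\le x^Ts=n\tau$ at every point visited, and $P\ge P(0)>0$, we obtain $\kappa=1/P-1+O(\tau_k)$.

Finally,
$$\bar\alpha^2\ge\psi_1(\bar p_1)+\psi_1(\bar p_2)=2P+\frac2{P(1-y^2)}-4\ge\frac{2\big((1-P)^2+y^2\big)}P\ge\frac{4(1-P)|y|}P .$$
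Hence $0<|y^+|<\bar\alpha^2/4$, which completes the induction. □

**Theorem 6.2.** *Apply Algorithm 1, with any admissible radii, to problem (6.1) from a starting point satisfying (6.2).*

(i) *If $\eta:=\bar\alpha^2-n/(n-1)>0$, then the numbers $x_1^k-x_2^k$ alternate in sign and*
$$\limsup_{k\to\infty}|x_1^k-x_2^k|\ge\sqrt{\frac\eta{4+\eta}} .$$
*Neither $\{z^k\}$ nor $\{\bar z^k\}$ converges.*

(ii) *If $\bar\alpha^2\le n/(n-1)$, then*
$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}=\rho_n .$$

**Proof.** (i) The signs alternate by Lemma 6.1. Put $y^*=\sqrt{\eta/(4+\eta)}$. Since
$$G(1/2,y)=\frac n{n-1}+\frac{4y^2}{1-y^2},$$
we have $P(y)<1/2$ whenever $|y|<y^*$.

If $\limsup|y_k|<y^*$, then $\limsup P(y_k)<1/2$, and so $\liminf\kappa_k>1$. This is impossible for a bounded sequence of nonzero numbers $y_k$. Hence $\limsup|y_k|\ge y^*$, and the stated bound follows because $x_1^k+x_2^k\to1$.

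If $\{z^k\}$ or $\{\bar z^k\}$ converged, then $\{y_k\}$ would converge. Its limit would be zero because the signs alternate, which contradicts the bound just proved.

(ii) Theorem 4.2 gives $y_k\to0$, so $\kappa_k\to1/P(0)-1$. By (3.12) and (3.13), this limit is $\rho_n>0$. Since $\tau_{k+1}/\tau_k\to0$, we get $\tau_k=o(|y_k|)$. The assertion now follows from
$$\|z^k-z^*\|=\frac{|y_k|}{\sqrt2}+O(\tau_k).\qquad\square$$

For a concrete instance, take $n=3$, $\alpha=1$ and $\bar\alpha=3/2$, which satisfy (2.1). When $x_3$ is minimized over the unit simplex from a starting point satisfying (6.2), the duality gap converges quadratically to zero. Yet $x_1^k-x_2^k$ changes sign at every iteration, and the limit superior of its absolute value is at least $\sqrt{3/19}>0.39$.
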